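\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Safe Value Functions Almost Everywhere:\\ Patient Control of Generic Systems with a Round Input Set and a Point of No Return}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite penalty on failure is known to give safe and optimal controllers when unviable states fail within a bounded time. Smooth systems with a point of no return never have this property. We show that penalties nevertheless work for typical systems of this kind. We consider locally invertible discrete-time dynamics in any dimension, with inputs in a ball of dimension at least two and a bounded viability kernel that does not touch the failure set. For a $C^1$-open and dense set of dynamics and rewards, and every discount factor close enough to one, there is a closed null set of exceptional states. On each compact set of viable, nonexceptional states, every sufficiently large penalty is exact. Optimal controllers also keep a positive distance from the boundary of the kernel, and safety survives small bounded noise and small errors in the choice of inputs. The main step is a density theorem for hyperbolicity: generically, the boundary of the viability kernel is exponentially repelling. Examples show that the theorem needs patience, two continuous inputs, and an exceptional set.
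\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{enalizing} failure is the simplest way to ask a reinforcement learning agent to be safe. Massiani, Heim, Solowjow, and Trimpe~\cite{svf} gave this practice a foundation. They call a value function \emph{safe} when its optimal controllers avoid failure and solve the constrained task. They prove that every large enough penalty produces such a function, provided that the time to failure from unviable states is uniformly bounded.

As they point out, this hypothesis conflicts with Lipschitz dynamics. A robot that has barely lost its balance can postpone its fall for a long time. Discounting then makes the penalty negligible, while rewards are collected in the meantime. They leave open whether penalties work for such dynamics, whether the guarantee extends to process noise, and whether it survives approximation. A further sufficient condition would be of limited use here, since it would concern a viability kernel that the designer does not know. We therefore ask whether penalties work for a \emph{typical} problem.

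We answer this for smooth, locally invertible, discrete-time systems whose inputs lie in a ball of dimension at least two and whose kernel does not touch the failure set. The system may be underactuated, and the kernel may be nonsmooth or disconnected. For a $C^1$-open and dense set of problems, and discount factors near one, a finite penalty is exact from almost every viable state. The penalty can be chosen locally uniformly in the state, and the guarantee tolerates small bounded noise and approximately greedy inputs.

Two facts lie behind this result. First, an arbitrarily $C^1$-small change of the dynamics makes the boundary of the kernel exponentially repelling, in a way that persists. Second, a patient agent with a generic reward stays away from a repelling boundary of its own accord. At the boundary, all control authority goes into survival, and giving up a little distance frees much more authority for the task.

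\subsection{Related Work}
Exact failure penalties are established in~\cite{svf,thomas} under a bounded time to failure, and penalties for reaching safe goals are computed in~\cite{rosarl}. For finite state and action sets, \cite{entropy} studies robustness through entropy regularization, under which penalties become approximate. Other work changes the Bellman operator to separate safety from reward~\cite{unified}. We keep the ordinary discounted objective. The classical theory of state constraints~\cite{soner,cdl} relies on an inward pointing condition, which fails on the boundary of the kernels considered here. Distance penalties in that theory recover the constrained value in a limit; see~\cite{kim} for a recent use.

Our margin argument has relatives in economics. Clark~\cite{clark} compared the discount rate with a growth rate to decide when extinction is optimal, and the Inada condition~\cite{inada} is the standard way in which an infinite marginal value keeps a solution off a boundary. Here the infinite marginal value is derived from a generic rank condition. That condition is a discrete-time counterpart, with input constraints and rewards, of the corank-one theorems of Bonnard and Kupka~\cite{bk} and Chitour, Jean, and Tr\'elat~\cite{cjt}. Related questions on generic regular inputs and on the regularity of value functions are treated in~\cite{bg,bb}.

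Hyperbolicity and shadowing usually enter control theory as hypotheses~\cite{kawan,rieger}. The closest such work is by Kourliouros et al.~\cite{boundary}. They transport normals along the boundary of an invariant set of a fully actuated system, and prove persistence when this boundary is smooth and normally hyperbolic. We use a weaker property and prove that it is $C^1$-generic in our class. This contrasts with uncontrolled systems, where uniform hyperbolicity is not dense~\cite{as}. Changing a derivative while keeping the orbits goes back to Franks~\cite{franks}, and our density theorem is similar in spirit to generic hyperbolicity of Aubry sets~\cite{cfr}.

\subsection{Outline}
Section~\ref{s:prelim} fixes the setting and Section~\ref{s:problem} poses the question. Section~\ref{s:main} states the main theorem and proves that patient agents keep a margin. Section~\ref{s:connections} draws consequences for viability theory, Section~\ref{s:examples} tests the hypotheses on examples, and Section~\ref{s:outlook} discusses limitations. The two genericity proofs are in the appendices.

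\section{Preliminaries and Notations}\label{s:prelim}

\subsection{Dynamical Systems}
Let $U$ be the closed Euclidean unit ball of $\R^m$, with $m\geq2$. We consider
\begin{equation}\label{e:sys}
x_{t+1}=f(x_t,u_t),\qquad x_t\in\R^n,\quad u_t\in U,
\end{equation}
with a reward $r(x,u)$. Both $f$ and $r$ are $C^\infty$ on $\R^n\times\R^m$. A \emph{trajectory} consists of states and inputs satisfying~\eqref{e:sys}. It lies in a set if its states do. Limits of trajectories are taken at each fixed time, and we pass to subsequences without comment.

\subsection{Safety and Viability}
Fix a bounded open set $\Omega\subset\R^n$ with closure $S$. The failure set is $\R^n\setminus\Omega$, and entering it ends the episode. An infinite trajectory in $\Omega$ is \emph{safe}. Let $K_T$ be the compact set of initial states of trajectories of length $T$ in $S$. Then $K=K_\infty=\bigcap_TK_T$ consists of the initial states of infinite trajectories in $S$. We write $K(g)$ for this set under other dynamics $g$.

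\begin{assumption}\label{a:main}
The matrix $\partial_xf$ is invertible on $S\times U$, and $K\subset\Omega$.
\end{assumption}

The first part holds for sampled differential equations. The second says that a point of no return comes strictly before failure. It holds, for example, if $f$ maps $\partial\Omega\times U$ outside $S$. Under this assumption, $K$ is the viability kernel~\cite{aubin}. We use three elementary facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $x\in S$ and $f(x,u)\in K_T$, then $x\in K_{T+1}$. If $x\in\Omega$ and $f(x,u)\in\inte K$, then $x\in\inte K$. Hence a safe trajectory that meets $\partial K$ stays in $\partial K$.
\item If $g$ is continuous and an open set contains $K(g)$, then it contains $K(g')$ for every continuous $g'$ uniformly close to $g$.
\item For finite $T$, all states near $K$ can remain in $\Omega$ for $T$ steps. In particular, $K_T$ is a neighborhood of $K$.
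\end{enumerate}
By (F3), the time to failure from unviable states is unbounded whenever $K\neq\emptyset$. The hypothesis of~\cite{svf} thus fails throughout our class.

Let $\M$ be the set of pairs $(f,r)$ satisfying Assumption~\ref{a:main}, with the $C^1$ topology on $S\times U$. By (F2), it is open among all smooth pairs.

\subsection{Optimality}
For a discount factor $\gamma\in(0,1)$, let $V(x)$ be the largest return $\sum_t\gamma^tr(x_t,u_t)$ of a safe trajectory from $x$, with $V=-\infty$ outside $K$. Safe trajectories form a compact set, so the maximum is attained and $V$ is upper semicontinuous. On $K$,
\[
|V|\leq H:=\max_{S\times U}|r|/(1-\gamma).
\]
An \emph{optimal trajectory} always means a maximizer of this constrained, noise-free problem.

\section{Problem Statement: Penalties for Typical Systems}\label{s:problem}
We allow independent disturbances, $x_{t+1}=f(x_t,u_t)+w_t$, with a common law $\mu$. The point mass at zero gives the setting of~\cite{svf}. With $T$ the time of failure and $p\geq0$ the penalty, define
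\begin{align*}
V^\mu_p(x)&=\sup\ \mathbb{E}\Big[\sum_{t<T}\gamma^tr(x_t,u_t)-p\gamma^T\Big],\\
Q^\mu_p(x,u)&=r(x,u)+\gamma\int V^\mu_p(f(x,u)+w)\,d\mu(w).
\end{align*}
The supremum is over universally measurable controllers. Let $V^\mu$ be the supremum restricted to almost surely safe controllers. An input $u$ is \emph{$\eta$-greedy} at $x\in\Omega$ if $Q^\mu_p(x,u)\geq V^\mu_p(x)-\eta$. For bounded discounted Borel models such as this one, $V^\mu_p=\sup_uQ^\mu_p$ on $\Omega$, and a universally measurable $\eta$-greedy feedback exists for each $\eta>0$~\cite[Chs.~7 and~9]{bs}.

\begin{definition}[Robust exactness]\label{d:exact}
Penalties are \emph{robustly exact} on $C\subset K$ if there are $p^\star<\infty$, $\eta>0$, and a compact $C'\subset\inte K$ such that the following holds for every $p\geq p^\star$ and every $\mu$ supported in $\{|w|\leq\eta\}$.
\begin{enumerate}[label=(\roman*)]
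\item Every evolution from $C$ with $\eta$-greedy inputs and arbitrary disturbances $|w_t|\leq\eta$ stays in $C'$ forever.
\item We have $V^\mu_p=V^\mu$ on $C$. From each state of $C$, the penalized and constrained problems have the same optimal controllers.
\end{enumerate}
\end{definition}

Without noise, (ii) is the defining property of a safe value function, restricted to initial states in $C$.

\begin{problem}
For a typical pair $(f,r)\in\M$, on which sets are penalties robustly exact?
\end{problem}

\section{Main Result}\label{s:main}

\begin{thm}[Generic exactness]\label{t:main}
Let $n\geq1$ and $m\geq2$. There is an open and dense set $\mathcal{G}\subset\M$ such that every $(f,r)\in\mathcal{G}$ has a threshold $\gamma^\star<1$ with the following property. For each $\gamma\in(\gamma^\star,1)$, there is a closed set $\Sigma\subset K$ of Lebesgue measure zero such that penalties are robustly exact on every compact subset of $K\setminus\Sigma$. For pairs in $\mathcal{G}$, the kernel is either empty or has nonempty interior.
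\end{thm}

We first isolate two conditions that imply the conclusion and state that both are generic. We then prove that they suffice.

\subsection{Two Generic Conditions}
Append the accumulated reward to the state by setting
\[
\xi=(x,v),\qquad F(\xi,u)=\big(f(x,u),\,(v+r(x,u))/\gamma\big).
\]
The return over $t$ steps is then $\gamma^tv_t-v_0$. We allow $\gamma=1$ in this definition. Along a trajectory, put $\mathbf{A}_t=\partial_\xi F$ and $\mathbf{B}_t=\partial_uF$. These matrices do not depend on $v$, and $\mathbf{A}_t$ is invertible. The \emph{free directions} at $u$ are $D(u)=\R^m$ if $|u|<1$ and $D(u)=u^\perp$ if $|u|=1$.

A \emph{costate} is a sequence of row vectors with
\begin{equation}\label{e:costate}
\psi_t=\psi_{t+1}\mathbf{A}_t,\qquad \psi_{t+1}\mathbf{B}_t=0\ \text{ on }D(u_t).
\end{equation}
It has the form $\psi_t=(q_t,\gamma^tq^0)$ and is determined by its value at one time. A nonzero costate is \emph{normal} if $q^0\neq0$ and \emph{abnormal} otherwise. Abnormal costates do not depend on $r$ or $\gamma$. If $u^i\to u$, every vector in $D(u)$ is a limit of vectors in $D(u^i)$. Limits of costates are therefore costates, even when $(f,r,\gamma)$ varies.

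\begin{definition}[Rank condition]
The \emph{rank condition} holds at $\gamma$ if, for some $N$, the costates of every trajectory of length $N$ in $S$ form a space of dimension at most one.
\end{definition}

The condition persists when $N$ is increased. By compactness and the preceding remark on limits, it is open in $(f,r,\gamma)$.

\begin{definition}[Repelling edge]
An \emph{edge trajectory} is a trajectory in $\partial K$ indexed by all integers. The edge is \emph{$\theta$-repelling}, for $\theta\in(0,1)$, if there is $c_\theta$ such that every abnormal costate of an edge trajectory satisfies $|q_t|\leq c_\theta\theta^t|q_0|$ for $t\geq0$.
\end{definition}

Costates are dual to displacements, so their decay means that displacements across the boundary grow.

\begin{thm}[Sufficient conditions]\label{t:suff}
Let $(f,r)\in\M$ satisfy the rank condition at $\gamma$ and have a $\theta$-repelling edge, with $\theta<\gamma<1$. Then there is a closed null set $\Sigma$ such that penalties are robustly exact on every compact subset of $K\setminus\Sigma$.
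\end{thm}

\begin{proposition}\label{p:rank}
For a dense set of pairs in $\M$, the rank condition holds at $\gamma=1$ and, for every length, the input sequences of trajectories in $S$ that have an abnormal costate form a set of Hausdorff dimension at most $2n-1$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:rank}.\end{IEEEproof}

\begin{thm}[Density of repelling edges]\label{t:edge}
Let $(f,r)\in\M$ have the two properties in Proposition~\ref{p:rank}, and let $K\neq\emptyset$. Every $C^1$ neighborhood of $f$ contains a nonempty open set of systems whose kernels have nonempty interior and whose edges are $\theta$-repelling for a common $\theta<1$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:edge}.\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:main}]
Any nonempty open subset of $\M$ contains a pair from Proposition~\ref{p:rank}. The rank condition holds on a neighborhood of this pair for all $\gamma\in(\gamma_0,1]$, with some $\gamma_0<1$. If its kernel is empty, so are nearby kernels, and there is nothing to prove for them. Otherwise, Theorem~\ref{t:edge} gives a nonempty open subset of the neighborhood on which Theorem~\ref{t:suff} applies for all $\gamma\in(\max(\gamma_0,\theta),1)$. Let $\mathcal{G}$ be the union of all open sets obtained in these two ways.
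\end{IEEEproof}

\subsection{Trading Position for Reward}
Assume the rank condition and fix a compact neighborhood $S_0\subset\Omega$ of $K$. A \emph{block} is a trajectory of length $N$. For a nonzero row vector, write $\psi^\dagger=\psi^\top/|\psi|^2$.

Free directions can be realized by admissible two-sided variations: translate each unsaturated input and rotate each saturated one. Given finitely many free directions at an input sequence $\bar u$, composing these motions gives a smooth family $u[s]$ with $u[0]=u$. It is admissible for small $s$ and all admissible $u$ near $\bar u$. Its derivatives at $s=0$ are free directions at $u$, and it keeps unsaturated inputs unsaturated.

\begin{lemma}[Steering]\label{l:steer}
For every $W\geq1$ there are $\eps_W,c_W>0$ with the following property. Take a block in $S_0$, a nonzero costate $\psi$, and a vector $e$ with $\psi_0e=1$ and $|\psi_0||e|\leq W$. For $|\zeta|,|\zeta'|\leq\eps_W$, some block in $\Omega$ leads from $\xi_0+\zeta+be$ to $\xi_N+\zeta'$, where $b$ is continuous in $(\zeta,\zeta')$ and
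\begin{equation}\label{e:steer}
|b-\psi_N\zeta'+\psi_0\zeta|\leq c_W|\psi_N|\,(|\zeta|^2+|\zeta'|^2).
\end{equation}
\end{lemma}
\begin{IEEEproof}
By scaling and translation, assume $|\psi_N|=1$ and $v_0=0$. The triples of block, costate, and $e$ then form a compact set, so it suffices to work near one of them. The free variations of $\xi_N$ span $\ker\psi_N$, because their annihilator is the space of terminal costates. Choose $u[s]$, $s\in\R^n$, such that $\partial_s\xi_N$ has rank $n$. Its image is $\ker\psi_N$ for nearby triples as well.

Let $\Phi(b,s,\zeta)$ be the endpoint reached from $\xi_0+\zeta+be$ with inputs $u[s]$. By~\eqref{e:costate}, the derivative of $\psi_N\Phi$ at the origin is $(b,s,\zeta)\mapsto b+\psi_0\zeta$. Hence $\partial_{(b,s)}\Phi$ is invertible. The implicit function theorem solves $\Phi=\xi_N+\zeta'$ with $(b,s)=O(|\zeta|+|\zeta'|)$, and Taylor's formula for $\psi_N\Phi$ gives~\eqref{e:steer}.
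\end{IEEEproof}

Suppose that $\psi_0=(q_0,1)$ and $|\psi_0|\leq W$. Taking $e=(0,1)$ gives, for a constant $\ell_W$:
\begin{enumerate}[label=(J)]
\item For $|z|,|z'|\leq\eps_W$, a block in $\Omega$ joins $x_0+z$ to $x_N+z'$, with a return that differs from the original one by at most $\ell_W(|z|+|z'|)$.
\end{enumerate}

The next lemma handles arbitrarily long horizons.

\begin{lemma}[Transport]\label{l:transport}
There is $\eps_0>0$ with the following property. Take a trajectory of length $JN$ in $S_0$ with a nonzero costate, and $c\in\R$ with $|c|\sum_{j=1}^J|\psi_{jN}|^{-1}\leq\eps_0$. Then a trajectory of length $JN$ in $\Omega$ leads from $\xi_0+b\psi_0^\dagger$ to $\xi_{JN}+c\psi_{JN}^\dagger$, for some $b$ with $|b-c|\leq|c|/2$.
\end{lemma}
\begin{IEEEproof}
Use Lemma~\ref{l:steer} with $W=1$, and put $\eps_0=\min(\eps_1/2,1/(8c_1))$. Start from $b_J=c$ and work backwards. On block $j$, take $\zeta=0$, $\zeta'=b_j\psi_{jN}^\dagger$, and $e=\psi_{(j-1)N}^\dagger$, and call the resulting number $b_{j-1}$. As long as $|b_j|\leq2|c|$, the lemma applies and
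\[
|b_{j-1}-b_j|\leq4c_1c^2/|\psi_{jN}|.
\]
These errors sum to at most $|c|/2$, which closes the induction.
\end{IEEEproof}

From now on $\gamma<1$. Every optimal trajectory has a nonzero costate. Indeed, if free variations of some $\xi_t$ spanned $\R^{n+1}$, we could raise $v_t$ while keeping $x_t$ and staying in $\Omega$. The initial values of costates on $[0,t]$ thus form a decreasing sequence of nonzero subspaces, whose intersection is nonzero. By the rank condition, this costate is unique up to scale. Define
\[
\Sigma=\{x\in K:\text{some optimal trajectory from $x$ has an abnormal costate}\},\qquad \Reg=K\setminus\Sigma.
\]

\begin{lemma}[The exceptional set]\label{l:sigma}
The set $\Reg$ is open in $\R^n$, the function $V$ is continuous on $\Reg$, and optimal trajectories from $\Reg$ stay in $\Reg$. For each $x\in\Sigma$, there are a signed coordinate vector $e$ and an integer $k\geq1$ with
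\begin{equation}\label{e:sqrt}
V(x+\sigma e)\geq V(x)+\sqrt\sigma/k\qquad(0\leq\sigma\leq1/k).
\end{equation}
The set $\Sigma$ is closed and has measure zero.
\end{lemma}
\begin{IEEEproof}
At $x\in\Reg$, property (J) gives $V(x+z)\geq V(x)-\ell_W|z|$ for some $W$ and all small $z$. So $x\in\inte K$, and $V$ is continuous at $x$. Consequently, optimal trajectories from states tending to $x$ converge to optimal trajectories from $x$. If those states were in $\Sigma$, their unit abnormal costates would converge to an abnormal costate, which is impossible. Thus $\Reg$ is open and $\Sigma$ is closed.

If $x_1$ is an optimal successor of $x_0\in\Reg$, every optimal trajectory from $x_1$ is the tail of one from $x_0$. Its unique costate is therefore normal, and $x_1\in\Reg$.

Now let $x\in\Sigma$, with abnormal costate $(q_t,0)$. Scale it so that $q_0e_j=1$ for a coordinate vector $e_j$. Lemma~\ref{l:steer}, with $e=(e_j,0)$, $\zeta=0$, and $\zeta'=(0,s)$, gives a continuous $b(s)=O(s^2)$ with
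\[
V(x+b(s)e_j)\geq V(x)+\gamma^Ns.
\]
For small $s>0$, this forces $b(s)\neq0$. The values of $b$ therefore cover a one-sided neighborhood of zero, which proves~\eqref{e:sqrt}.

For fixed $e$ and $k$, the set $Z$ of points of $K$ satisfying~\eqref{e:sqrt} is Borel, since an infimum of upper semicontinuous functions is upper semicontinuous. Suppose that $Z$ has length greater than $\beta>0$ on a segment of length $1/k$ parallel to $e$. For every integer $M$, it then contains $M+1$ points of that segment spaced at least $\beta/M$ apart. Along them, $V$ increases by at least $\sqrt{\beta M}/k$, which contradicts $|V|\leq H$. By Fubini's theorem, $Z$ is null, and so is $\Sigma$.
\end{IEEEproof}

\subsection{Patient Agents Keep a Margin}
The size of the costate measures how much reward a small displacement can buy. We show that this price can be large only near $\partial K$. There, repulsion lowers it faster than discounting raises it.

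\begin{proposition}[Margin]\label{p:margin}
Under the hypotheses of Theorem~\ref{t:suff}, there is a compact $C^\star\subset\Reg$ with the following property. For each compact $C\subset\Reg$, there is $t_C\geq1$ such that every optimal trajectory from $C$ lies in $C^\star$ at all times $t\geq t_C$.
\end{proposition}
\begin{IEEEproof}
Normalize the costates of optimal trajectories from $C$ by $q^0=1$, and put $\pi_t=\gamma^{-t}|\psi_t|\geq1$. There is $\Gamma\geq1$, independent of $C$, with $\pi_{t\pm1}\leq\Gamma\pi_t$. Also $\pi_0\leq W$ for some $W=W(C)$. Otherwise, rescaled costates would converge to an abnormal costate of an optimal trajectory from $C$.

\emph{Step 1: a large price occurs only near the boundary.} Let $\kappa=8H+8$. By dominated convergence, choose $M_0\geq\kappa$ with
\[
\kappa\sum_{i\geq0}\gamma^i\min(1,\Gamma^i/M_0)\leq\eps_0.
\]
We claim that there is a multiple $t_1(C)\geq 2N$ of $N$ such that, for multiples $t\geq t_1(C)$ of $N$,
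\begin{equation}\label{e:near}
\pi_t\geq M_0\quad\Longrightarrow\quad\dist(x_t,\partial K)\leq\kappa/\pi_t.
\end{equation}
Put $c=-\kappa\gamma^t$. Since $\pi_{t-i}\geq\max(1,M_0\Gamma^{-i})$, we have $|c|\sum_{s\leq t}|\psi_s|^{-1}\leq\eps_0$. Lemma~\ref{l:transport} on $[N,t]$ gives a trajectory from $\xi_N+b'\psi_N^\dagger$ to $\xi_t+c\psi_t^\dagger$, with $3c/2\leq b'\leq c/2$.

For $t$ large in terms of $W$, apply Lemma~\ref{l:steer} to the first block with $e=(0,1)$. It leads from $(x_0,v_0+b)$ to $\xi_N+b'\psi_N^\dagger$, where
\[
|b-b'|\leq c_W\gamma^{-N}b'^2\leq|c|/4.
\]
Hence $b\leq c/4$. The combined trajectory starts at $x_0$, and its extended endpoint is displaced by $\kappa/\pi_t\leq1$. Its return on $[0,t)$ exceeds the original one by at least
\[
-b-\gamma^t\geq(2H+1)\gamma^t.
\]
The returns of two safe continuations differ by at most $2H\gamma^t$. By optimality, the new endpoint must be outside $K$. This proves~\eqref{e:near}.

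\emph{Step 2: a large price decreases.} Choose a multiple $L$ of $N$ with $c_\theta\theta^L\leq\gamma^L/4$. We claim that there is an integer $M$, independent of $C$, such that for multiples $t\geq t_1(C)+MN$ of $N$,
\begin{equation}\label{e:drift}
\pi_t\geq M\quad\Longrightarrow\quad\pi_{t+L}\leq\pi_t/2.
\end{equation}
Otherwise, take a violating set, trajectory, and time for each $M$. Shift that time to zero, scale the costate to unit length there, and let $M\to\infty$. The limit is a trajectory in $K$ indexed by all integers, with an abnormal costate. The prices tend to infinity at each fixed shifted time, so~\eqref{e:near} puts the limit on $\partial K$ at all multiples of $N$. By (F1), it is an edge trajectory. The ratios $\pi_{t+L}/\pi_t$ then converge to $\gamma^{-L}|q_L|\leq1/4$, a contradiction.

\emph{Step 3: a bounded price gives a margin.} At the times covered by~\eqref{e:drift}, we have $\pi_{t+L}\leq\max(\pi_t/2,\Gamma^LM)$. Together with $\pi_t\leq W\Gamma^t$, this gives $\pi_t\leq M^\star:=\Gamma^{2L}M$ after a time that depends only on $C$. For $t$ at least $N$ steps later, apply (J) to the block after $t$ and to the block before $t$. For $|z|<\eps_{M^\star}$, the first gives $V(x_t+z)\geq V(x_t)-\ell_{M^\star}|z|$. The second, with optimality from $x_{t-N}$, gives $V(x_t+z)\leq V(x_t)+\gamma^{-N}\ell_{M^\star}|z|$. Thus $x_t$ belongs to
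\[
C^\star=\{x\in K:\ |V(x+z)-V(x)|\leq\gamma^{-N}\ell_{M^\star}|z|\ \text{ for all }|z|<\eps_{M^\star}\}.
\]
This set does not depend on $C$. It is closed, because its defining inequality forces $V(x^i)\to V(x)$ when points $x^i\in C^\star$ tend to $x$. By~\eqref{e:sqrt}, it does not meet $\Sigma$.
\end{IEEEproof}

\subsection{From a Margin to a Finite Penalty}
\begin{IEEEproof}[Proof of Theorem~\ref{t:suff}]
Call $(x_0,x_1)$ an \emph{optimal transition} if it begins an optimal trajectory. By Lemma~\ref{l:sigma}, a limit of optimal transitions is optimal whenever its first state is in $\Reg$. Fix a compact $C\subset\Reg$.

\emph{Step 1: nearly optimal transitions are trapped.} Let $C_1\subset\Reg$ be a compact neighborhood of $C\cup C^\star$, and put $\bar t=t_{C_1}$. The states visited up to time $\bar t$ by optimal trajectories from $C_1$ form a compact subset of $\Reg$. Let $C'\subset\Reg$ be a compact neighborhood of this subset.

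Consider sequences from $C_1$ such that $(x_t,x_{t+1})$ is within $\delta$ of an optimal transition whenever $x_t\in C'$. As $\delta\to0$, induction on $t$ shows that they accumulate, on $[0,\bar t]$, only on optimal trajectories from $C_1$. For small $\delta$, they therefore stay in $C'$ up to time $\bar t$ and satisfy $x_{\bar t}\in C_1$. Repeating the argument keeps them in $C'$ forever.

\emph{Step 2: the values converge.} Let $p_i\to\infty$, let $\mu_i$ be supported in a ball of radius $\eta_i\to0$ about zero, and write $V_i=V^{\mu_i}_{p_i}$. For $x^i\to x$, we claim that
\begin{equation}\label{e:conv}
\limsup_iV_i(x^i)\leq V(x),\qquad\text{and}\qquad V_i(x^i)\to V(x)\ \text{ if }x\in\Reg.
\end{equation}
If $V_i(x^i)\geq\beta$ along a subsequence, choose sample paths with payoff at least $\beta-1/i$. Their failure times satisfy $\sup_ip_i\gamma^{T_i}<\infty$, so $T_i\to\infty$. A limit path is an infinite trajectory in $S$ from $x$ with return at least $\beta$. This proves the first claim.

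For the second, use the feedback on $\Reg$ that selects the lexicographically smallest optimal input. It is Borel, since the optimal pairs form a relatively closed subset of $\Reg\times U$. Apply Step~1 to a compact neighborhood of $x$. For large $i$, this feedback keeps all sample paths in a fixed compact subset of $\Reg$. Along them,
\[
V(x_t)=r(x_t,u_t)+\gamma V(x_{t+1}-w_t).
\]
Telescoping and uniform continuity of $V$ near that compact set give a return of $V(x^i)+o(1)$. This proves~\eqref{e:conv}.

\emph{Step 3: greedy transitions are nearly optimal.} Let $x^i\in C'$, let $u^i$ be $\eta_i$-greedy for $V_i$, and suppose $(x^i,u^i)\to(x,u)$. For some $|w^i|\leq\eta_i$,
\[
r(x^i,u^i)+\gamma V_i(f(x^i,u^i)+w^i)\geq V_i(x^i)-\eta_i.
\]
By~\eqref{e:conv}, $r(x,u)+\gamma V(f(x,u))\geq V(x)$, so $(x,f(x,u))$ is an optimal transition. Hence, for $p^\star$ large and $\eta$ small, all disturbed $\eta$-greedy transitions from $C'$ are within $\delta$ of optimal ones. Step~1 now gives Definition~\ref{d:exact}(i).

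Finally, the penalized payoff of any controller falls short of $V^\mu_p(x_0)$ by
\[
\mathbb{E}\sum_{t<T}\gamma^t\big(V^\mu_p(x_t)-Q^\mu_p(x_t,u_t)\big).
\]
An optimal controller is thus almost surely $0$-greedy, and hence safe from $C$. For $0<\eps\leq\eta$, an $\eps$-greedy feedback is safe from $C$ and loses at most $\eps/(1-\gamma)$. Safe controllers pay no penalty, so (ii) follows.
\end{IEEEproof}

\section{Connections to Viability Theory}\label{s:connections}

\subsection{The Time to Failure Is Logarithmic}
Although the time to failure is unbounded in our class, it grows slowly for generic systems. Write $d(x)=\dist(x,K)$.

\begin{proposition}
Let $(f,r)\in\mathcal{G}$ and $K\neq\emptyset$. There are $c>0$ and $\vartheta<1$ such that $d(x)\leq c\vartheta^T$ for all $T$ and all $x\in K_T$.
\end{proposition}
\begin{IEEEproof}
Let the edge be $\theta$-repelling. Take $\vartheta\in(\theta,1)$ and $L\geq N$ with $c_\theta\theta^L<\vartheta^L$. Every finite piece of an edge trajectory has an abnormal costate, since otherwise unviable states near its start could be steered to its endpoint. By the rank condition, these costates are restrictions of a single one, and the free variations of $x_L$ span $\ker q_L$.

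To first order, a displacement $z$ of $x_L$ can thus be produced by free variations together with the initial displacement $(q_Lz)q_0^\dagger$, whose norm is at most $c_\theta\theta^L|z|$. Apply the inverse function theorem, moving $x_L$ to its nearest point of $K$. By (F1) and compactness,
\[
d(x_0)\leq\vartheta^Ld(x_L)
\]
for every trajectory of length $L$ close enough to a piece of an edge trajectory.

Again by compactness, there is $T_0$ such that this applies to each window of a trajectory in $S\setminus K$ that is at least $T_0$ steps from both ends. For a trajectory of length $T$, we obtain $d(x_{T_0})=O(\vartheta^T)$. For large $T$, local invertibility of the first $T_0$ steps gives $d(x_0)=O(d(x_{T_0}))$.
\end{IEEEproof}

An unviable state at a small distance $d$ from $K$ therefore fails within $O(\log(1/d))$ steps. Equivalently, the iteration $K_T$ of the viability algorithm~\cite{sp} converges geometrically in the Hausdorff distance.

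\subsection{The Invariance Kernel}
Massiani et al.\ expected their result to carry over to noisy systems through the set of states that can be kept safe against all disturbances. Theorem~\ref{t:main} confirms this for generic problems in $\M$, patient agents, and small bounded noise. Each compact $C\subset K\setminus\Sigma$ lies in that set once the noise is small enough, and one penalty is exact on $C$ for all such noise laws.

\section{Examples and Limits of Penalization}\label{s:examples}
In this section $n=1$, there is no noise, and we write $V_p$ for the penalized value. We use one observation twice: if $V_p=V$ on an open subset of $K$, then $V$ is continuous there. Indeed, replaying the optimal inputs of $x$ from $y\to x$ postpones failure indefinitely, so $\liminf V_p(y)\geq V(x)$.

\subsection{Patience Is Needed}
Let $\Omega=(-3/2,3/2)$, $m=2$, $f=2x+u_1$, and $r=x+u_2$. Then $K=[-1,1]$ and the edge is $\frac12$-repelling. Since $\mathbf{B}_t$ is invertible, the rank condition holds with $N=1$. Theorem~\ref{t:suff} applies for $\gamma>1/2$.

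Now let $\gamma<1/2$ and $x_0\notin\Sigma$. The numbers $\hat q_t=\gamma^{-t}q_t$ satisfy $\hat q_t=1+2\gamma\hat q_{t+1}$. Optimality requires $u_2\geq0$, so~\eqref{e:costate} makes $u_t$ the unit vector along $(\gamma\hat q_{t+1},1)$. Safety gives $x_t=-\sum_{j\geq0}2^{-j-1}u_{t+j,1}$. The sequence $\hat q_t$ is constant for at most one initial state. For all others it diverges to $\pm\infty$, and $x_t\to\mp1$. There is then no margin, so the threshold in Theorem~\ref{t:suff} cannot be lowered.

\subsection{The Exceptional Set Is Needed}
Let $\Omega=(-3/2,3/2)\cup(9/2,15/2)\cup(20,40)$ and $m=2$. On the interval centered at $c\in\{0,6\}$, let $f=c+2(x-c)+u_1$. On the third interval, let $f=x-27+3u_1$. The reward is one on the first interval and zero on the others. Then
\[
K=[-1,1]\cup[5,7]\cup[23,37],
\]
and $V$ jumps from $\gamma/(1-\gamma)$ to zero at $x=31$. Hence no $p$ gives $V_p=V$ on all of $K$. Just above $31$, the agent prefers to miss $[-1,1]$ narrowly and collect rewards while it falls.

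After a $C^1$-small perturbation, there are still three components, the first two do not communicate, and only part of the third can reach the first. The jump thus persists for all $\gamma\geq1/2$. Safe value functions on the \emph{whole} kernel are therefore not generic.

\subsection{One Input Is Not Enough for a Margin}
Let $\Omega=(-3/2,3/2)$, $U=[-1,1]$, and $\gamma\geq1/2$, and let $(f,r)$ be $C^1$-close to $(2x+u,\,x)$. As a function of $(x_t,x_{t+1})$, the reward differs from $x_t$ by a function with a small Lipschitz constant. The pointwise largest safe trajectory is therefore the unique optimal one. From every interior state, it reaches the right endpoint of $K$ in finite time. Robust exactness thus fails on an open set of single-input problems.

\subsection{With Two Actions, Exactness Can Fail on Every Interval}
Let $\Omega=(-1,3)$, $U=\{0,1\}$, and $\gamma\geq3/4$, and let $(f,r)$ be $C^1$-close to $(\frac32x-u,\,-x-u)$. Then $K=[a,a']$ is close to $[0,2]$, and input $0$ fixes $a$. Moreover, $\partial_xf\geq4/3$, $\partial_xr\leq-1/2$, and $(a,0)$ maximizes $r$ on $K\times U$. We show that $V$ is discontinuous on every subinterval of $K$, so that no penalty is exact on any of them.

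Suppose that $V$ is continuous on $[\alpha,\beta]$. For large $M$, the function $V(y)+My$ attains its maximum on this interval at some $x>\alpha$. Optimal trajectories from states increasing to $x$ converge to an optimal trajectory from $x$. This trajectory never visits $a$, since the same inputs from a smaller state would then leave $K$.

Keep its inputs and lower its initial state to $y_k$, until one of the first $k+1$ states equals $a$, at time $t_k$. Remain at $a$ afterwards. Expansion gives $y_k\to x$, and hence $t_k\to\infty$. This safe trajectory shows that
\[
V(y_k)-V(x)\geq\tfrac12\sum_{t<t_k}(4\gamma/3)^t(x-y_k)\geq\tfrac12t_k(x-y_k).
\]
For large $k$, this contradicts the choice of $x$.

\section{Discussion and Outlook}\label{s:outlook}
For generic problems in $\M$ and patient agents, an unbounded time to failure does not defeat failure penalties outside a closed null set of initial states. The constrained optimum keeps a margin, so the penalty only has to rule out deviations of a definite size. The same margin absorbs small noise and small errors in the choice of inputs.

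The result has limits. Density is proved in the $C^1$ topology only, and a particular model with symmetries need not be generic. The constants $\gamma^\star$, $p^\star$, and $\eta$ come from compactness arguments. The approximation guarantee concerns nearly greedy inputs, and says nothing about the best controller in a parametric class that contains no such feedback. We also do not treat continuous time, box constraints on the inputs, or walls that safe trajectories can approach. With walls, no margin can be expected in general, and generic exactness remains open.

\appendices
\section{Proof of Proposition~\ref{p:rank}}\label{app:rank}
Set $\gamma=1$. We use the multijet transversality theorem~\cite[Thm.~II.4.13]{gg}: given a submanifold of the space of $1$-jets at $k$ distinct points, the $k$-fold jet of a residual set of smooth maps, in the Whitney topology, is transverse to it. Residual sets are dense. A semialgebraic set of jets is a finite union of submanifolds. If it has codimension $\beta$, its preimage under the jet of a generic $(f,r)$ thus has dimension at most $k(n+m)-\beta$, and is empty when this number is negative.

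The \emph{pattern} of a finite trajectory records which states coincide, which pairs $(x_t,u_t)$ coincide, and which inputs are saturated. There are countably many patterns. Each defines a connected directed graph, whose $k'$ vertices are the distinct states and whose $k$ edges are the distinct pairs. Let $c=k-k'+1\geq0$ be its number of independent cycles. Let $\bar m$ be the sum of $\dim D(u)$ over its edges. Since $m\geq2$, we have $\bar m\geq k$.

Fix a pattern and a semialgebraic family, of dimension $\Delta$, of $j$-dimensional spaces of initial covectors. We count the conditions on jets with invertible $\partial_xf$ under which one of these spaces consists of costates.
\begin{itemize}
\item Matching the $2k$ endpoints of the edges to $k'$ vertices imposes $n(2k-k')$ conditions.
\item Saturation imposes $km-\bar m$ conditions.
\item The matrices $\mathbf{A}$ propagate the initial space. At the first use of each edge, the second equation in~\eqref{e:costate} imposes $j\dim D(u)$ independent linear conditions on the matrix $\mathbf{B}$ of that edge. The total is $j\bar m$.
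\end{itemize}
Projecting out the initial space lowers the codimension by at most $\Delta$. Generically, the trajectories in question therefore form a set of dimension at most
\begin{equation}\label{e:count}
n(1-c)-(j-1)\bar m+\Delta.
\end{equation}
We apply this count in three ways.

\emph{(a) One abnormal costate.} Here $j=1$ and $\Delta=n-1$, so~\eqref{e:count} equals $2n-1-nc$. This proves the dimension bound in the proposition. It also shows that a trajectory with an abnormal costate has $c\leq1$.

\emph{(b) A plane of costates.} Here $j=2$ and $\Delta=2(n-1)$, so~\eqref{e:count} is at most $3n-2-k$. Such a trajectory has at most $3n-2$ distinct pairs.

\emph{(c) A simple cycle with a plane of costates that returns to itself.} The matrices $\mathbf{A}$ range over the group of maps $(q,q^0)\mapsto(qA+q^0\rho,\,q^0)$, with $A$ invertible and $\rho$ a row vector. This group has at most two orbits on planes: those contained in $\{q^0=0\}$, and the others. Take one orbit as the family. Once the plane and all but one of the matrices $\mathbf{A}$ are fixed, the return condition confines the last matrix to a coset of a stabilizer, which has codimension $\Delta$. Subtracting this from~\eqref{e:count}, with $c=1$ and $j=2$, leaves $-\bar m<0$. Generically, no such cycle exists.

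Take a pair in $\M$ with all these generic properties. Suppose that an infinite trajectory in $S$ has two independent costates. A combination of them is abnormal. By (a) and (b), the trajectory moves on a finite graph with at most one cycle, so it eventually repeats a simple cycle. Propagation over one period is an automorphism of the space of costates of this periodic tail. A real linear map in dimension at least two has an invariant plane, which contradicts (c).

If the rank condition failed for every $N$, a limit of trajectories with two orthonormal initial costates would be such an infinite trajectory. Hence it holds.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{t:edge}}\label{app:edge}
We show that $K$ has a normal along edge trajectories and that the dynamics cannot contract exponentially in that direction. We then add a small expansion. The kernel moves under this perturbation, and the main task is to keep its new boundary where the expansion acts.

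Take $N\geq2n$. Let $\mathcal{E}$ be the compact set of states on edge trajectories. It contains the limit points of every infinite trajectory in $\partial K$, so it is nonempty by (F1).

\subsection{Cones and Normals}
\begin{lemma}\label{l:cone}
For every $\alpha\in(0,1)$ there is $\varrho>0$ with the following property, where $\Lambda_\alpha(e)=\{z:|z|<\varrho,\ e\cdot z>\alpha|z|\}$. Each block in $S_0$ has unit vectors $e,e'$ such that blocks in $\Omega$ lead from every point of $x_0+\Lambda_\alpha(e)$ to $x_N$, and from $x_0$ to every point of $x_N+\Lambda_\alpha(e')$.
\end{lemma}
\begin{IEEEproof}
By compactness, it suffices to work near one block, with inputs $\bar u$. For the second statement, let $E(x,u)$ be the endpoint reached from $x$, and put $\bar x=x_0$. For the first, let $E(x,u)$ be the initial state near $x_0$ that $u$ takes to $x$, and put $\bar x=x_N$. In both cases, $\partial_uE$ has rank at least $n-1$ on the free directions, with equality exactly when the block has an abnormal costate.

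Choose a family $u[s]$, $s\in\R^{n-1}$, and orthonormal coordinates $(y',y_n)$ centered at $E(\bar x,\bar u)$, such that $\partial_sE$ spans $\{y_n=0\}$ there. Let $x$ be near $\bar x$, and let $u$ lie in a small convex neighborhood $O$ of $\bar u$ in $U^N$. By the implicit function theorem, the surface $s\mapsto E(x,u[s])$ contains a graph $y_n=\phi(x,u,y')$ over a fixed ball. This graph passes through $E(x,u)$, and $\phi$ is continuous and $\alpha$-Lipschitz in $y'$.

The interior points $u\in O$ at which $E(\bar x,u)$ has $y'=0$ form a manifold of dimension $Nm-n+1>2n-1$. It is nonempty, because an interior $u$ near $\bar u$ can be corrected by a small $s$. If $y_n$ also vanished on this manifold, then $\partial_uE$ would have rank $n-1$ throughout it. This contradicts the dimension bound in Proposition~\ref{p:rank}. After reversing the last coordinate if necessary, there is thus $u'\in O$ with $\phi(\bar x,u',0)>0$.

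For $(x,u)$ near $(\bar x,\bar u)$ and small $\varrho$, each point of the cone with vertex $E(x,u)$ and axis $(0,1)$ satisfies
\[
\phi(x,u,y')<y_n<\phi(x,u',y').
\]
By the intermediate value theorem on the segment from $u$ to $u'$, it lies on one of the graphs.
\end{IEEEproof}

\begin{lemma}\label{l:normal}
Each $a\in\mathcal{E}$ has a unit vector $\nu(a)$ with the following property. For every $\alpha\in(0,1)$, there are $\varrho>0$ and $T_1<\infty$ such that, for $T_1\leq T\leq\infty$,
\begin{equation}\label{e:cone}
x\in K_T,\quad|x-a|<\varrho,\quad|z|<\varrho,\quad\nu(a)\cdot z\leq-\alpha|z|\quad\Longrightarrow\quad x+z\in K_T.
\end{equation}
The map $\nu$ is continuous on $\mathcal{E}$. Moreover, $\nabla d(x)\to\nu(a)$ as $x\to a$ through points outside $K$ at which $d$ is differentiable.
\end{lemma}
\begin{IEEEproof}
The point $a$ ends a block that starts on $\partial K$. Replay its inputs from nearby unviable states. The forward cones of Lemma~\ref{l:cone} at the resulting endpoints miss $K$, by (F1). Since the cones are open, a limit gives a unit vector $e'_\alpha$ such that $a+\Lambda_\alpha(e'_\alpha)$ misses $K$.

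If $T$ is large, the first block of any trajectory of length $T$ in $S$ lies in $S_0$. Each $x\in K_T$ is then the vertex of a cone contained in $K_T$. Any limit $e$ of the axes of these cones, as $x\to a$ and $T\to\infty$, satisfies $a+\Lambda_\alpha(e)\subset K$. We allow $T=\infty$ here.

For $\alpha'\leq\alpha$, it follows that $|e+e'_{\alpha'}|\leq2\alpha$. Otherwise, small multiples of $e+e'_{\alpha'}$ would lie in both cones. Hence $e'_{\alpha'}$ converges as $\alpha'\to0$. Its limit $\nu(a)$ satisfies $|e+\nu(a)|\leq2\alpha$ for every such $e$. For $x$ near $a$ and $T$ large, the axis at $x$ is thus within $3\alpha$ of $-\nu(a)$. This gives~\eqref{e:cone} with $4\alpha$ in place of $\alpha$, which suffices because $\alpha$ is arbitrary.

If $z$ is small and $\nu(a)\cdot z>\alpha|z|$, then $a+z\notin K$. Otherwise, \eqref{e:cone} at $a+z$ would make $a$ an interior point. So a curve leaving $a$ with velocity $z$ is initially inside $K$ if $\nu(a)\cdot z<0$, and outside if $\nu(a)\cdot z>0$.

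Finally, let $\nu'$ be either $\nu(a')$ for $a'\in\mathcal{E}$ near $a$, or $\nabla d(x)$ for $x\notin K$ near $a$. Apply~\eqref{e:cone} at $a'$, or at the point of $K$ nearest to $x$. It shows that $\nu'\cdot z\leq0$ whenever $\nu(a)\cdot z\leq-\alpha|z|$. Testing with $z=\nu'-\nu(a)$ gives $|\nu'-\nu(a)|\leq2\alpha$.
\end{IEEEproof}

Along an edge trajectory, write $\nu_t=\nu(x_t)^\top$, $A_t=\partial_xf$, and $B_t=\partial_uf$.

\begin{lemma}\label{l:nocontract}
Along every edge trajectory, $\nu_{t+1}B_t=0$ on $D(u_t)$ and $\nu_{t+1}A_t=\lambda_t\nu_t$ with $\lambda_t>0$. The products $\Pi_t=\prod_{0\leq s<t}\lambda_s$ satisfy $\sum_{t\geq0}\Pi_t=\infty$.
\end{lemma}
\begin{IEEEproof}
If $\nu_tz>0$, then $x_t+sz$ is unviable for small $s>0$, and so are all its successors. Thus $\nu_{t+1}(A_tz+B_t\omega)\geq0$ for all $\omega\in D(u_t)$. Since $A_t$ is invertible, this gives the first two statements. In particular, $\psi_t=(\nu_t/\Pi_t,0)$ is a costate.

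Suppose that $\sum_t\Pi_t<\infty$. For small $c>0$, Lemma~\ref{l:transport} then applies for every $J$. It gives $b_J\in[c/2,3c/2]$ with $x_0+b_J\nu(x_0)\in K_{JN}$. A limit of these points belongs to $K$. For small $c$, this contradicts the fact that $\nu(x_0)$ points out of $K$.
\end{IEEEproof}

\subsection{The Perturbation}
Apply Lemma~\ref{l:normal} with $\alpha=1/2$, and cover $\mathcal{E}$ by finitely many balls with centers $a_j\in\mathcal{E}$ and radii $\varrho_j/2$. Shrink the radii beforehand so that the balls lie in $\Omega$ and $\nu\cdot\nu(a_j)\geq1/2$ on the part of $\mathcal{E}$ in the $j$-th ball. Choose smooth $\chi_j\geq0$ supported in these balls, with $\sum_j\chi_j\leq1$ and equality on $\mathcal{E}$. The vector field
\[
Y=\sum_j\chi_j\,\nu(a_j)
\]
satisfies $|Y|\leq1$, and $\nu\cdot Y\geq1/2$ on $\mathcal{E}$. Applying~\eqref{e:cone} once for each term gives $\sigma_0>0$ and $T_1$ such that, for $0<\sigma\leq\sigma_0$ and $T_1\leq T\leq\infty$,
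\begin{align}
x+\sigma Y(x)\in K_T&\quad\Longrightarrow\quad x\in K_T,\label{e:out}\\
x\in K,\ Y(x)\neq0&\quad\Longrightarrow\quad x-\sigma Y(x)\in\inte K.\label{e:in}
\end{align}
Fix a small $\eps\in(0,1)$. For small $\delta\in(0,\sigma_0)$, we build three systems $f_i(x,u)=f(h_i(x),u)$. Each $h_i$ maps $\Omega$ into itself and is the identity near $\partial\Omega$.

\emph{Step 1: push outward without enlarging the kernel.} Let
\[
h_1(x)=x+\eps\min(d(x),\delta)\,Y(x).
\]
By (F2) and (F3), $K(f_1)\subset K_{T_1}$ for small $\delta$. Suppose that $K(f_1)\subset K_T$ with $T\geq T_1$, and let $x\in K(f_1)$. Some input gives $f(h_1(x),u)\in K_T$. Then $h_1(x)\in K_{T+1}$, and $x\in K_{T+1}$ by~\eqref{e:out}. By induction, $K(f_1)\subset K$.

\emph{Step 2: push inward by much less.} Let $h_2=h_1-\delta'Y$. By (F2), we can choose $\delta'\in(0,\delta)$ so that $K(f_2)\subset\{d<\delta/2\}$. Define
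\[
Z=\{x\in S:h_2(x)\in K\},\qquad Z^\circ=\{x\in\Omega:h_2(x)\in\inte K\}.
\]
The set $Z$ is compact, $Z^\circ\subset Z$ is open, and $K\subset Z\subset\Omega$ by~\eqref{e:in}. From each point of $Z$, there is thus an $f_2$-trajectory with $x_t\in K$ for all $t\geq1$.

This trajectory enters $Z^\circ$ at some time $t\geq1$. Otherwise, \eqref{e:in} gives $Y(x_t)=0$ and $x_t\in\partial K$ for all $t\geq1$. It would then be an $f$-trajectory in $\partial K$, and would accumulate on $\mathcal{E}$, where $|Y|\geq1/2$.

Reaching the open set $Z^\circ$ through $\Omega$ is stable under small changes of the state and the dynamics. By compactness, there is $\delta''\in(0,\delta/2)$ such that, under any continuous $g$ uniformly within $\delta''$ of $f_2$, every state within $\delta''$ of $Z$ can be steered through $\Omega$ into $Z^\circ$ in at least one step. Repeating this forever shows that these states are viable. Decreasing $\delta''$ and using (F2), we get for all such $g$
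\begin{equation}\label{e:sandwich}
\{d\leq\delta''\}\subset K(g)\subset\{d<\delta/2\}.
\end{equation}

\emph{Step 3: smooth.} Let $\varphi$ be a mollification of $\min(d,\delta)$ at a radius smaller than $\delta''$, and set
\[
h_3(x)=x+(\eps\varphi(x)-\delta')\,Y(x).
\]
Take the radius so small that $f_3$ is uniformly within $\delta''/2$ of $f_2$. Let $\mathcal{O}_\delta$ be the open $C^1$ ball of smooth systems of radius $\delta''/2$ about $f_3$. Every $g\in\mathcal{O}_\delta$ satisfies~\eqref{e:sandwich}, so its kernel has nonempty interior. As $\delta\to0$, uniformly on $S\times U$ and over $g\in\mathcal{O}_\delta$,
\begin{equation}\label{e:deriv}
g-f\to0,\qquad\partial_ug-\partial_uf\to0,\qquad\partial_xg-\partial_xf\,(I+\eps Y\nabla\varphi^\top)\to0.
\end{equation}
Since $|\nabla\varphi|\leq1$, the set $\mathcal{O}_\delta$ lies in any prescribed $C^1$ neighborhood of $f$ once $\eps$ and then $\delta$ are small. In particular, its members satisfy Assumption~\ref{a:main}.

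\subsection{The New Edge Is Repelling}
We claim that the following holds for all small $\delta$, with $L=\lceil1/\delta\rceil$. For every $g\in\mathcal{O}_\delta$, each abnormal costate of an edge trajectory of $g$ satisfies
\begin{equation}\label{e:halve}
|q_t|\leq|q_0|/2\quad\text{for some }t\in\{1,\dots,L\}.
\end{equation}
Suppose that this fails along a sequence $\delta\to0$, and normalize $|q_0|=1$. By~\eqref{e:sandwich}, the violating trajectories lie in $\{\delta''\leq d\leq\delta/2\}$. They therefore converge to an edge trajectory $(x_t,u_t)$ of $f$. In this layer, $\nabla\varphi$ is an average of $\nabla d$ over nearby points outside $K$. By Lemma~\ref{l:normal}, its value at time $t$ converges to $\nu(x_t)$.

By~\eqref{e:deriv}, the costates converge to a solution of
\begin{equation}\label{e:limit}
q_t=q_{t+1}A_t\,(I+\eps Y(x_t)\nu_t),\qquad q_{t+1}B_t=0\ \text{ on }D(u_t),
\end{equation}
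with $|q_0|=1$ and $|q_t|\geq1/2$ for all $t\geq0$.

If $\eps$ was chosen small enough, the solutions of~\eqref{e:limit} form a space of dimension at most one for every edge trajectory. Otherwise, letting $\eps\to0$ would give a block of $f$ with two independent costates. Lemma~\ref{l:nocontract} supplies an explicit solution, so
\[
q_t=\pm\frac{\nu_t}{\Pi_t\prod_{0\leq s<t}\big(1+\eps\,\nu_sY(x_s)\big)}\qquad(t\geq0).
\]
From $|q_t|\geq1/2$ and $\nu_sY(x_s)\geq1/2$, we obtain $\Pi_t\leq2(1+\eps/2)^{-t}$. This contradicts $\sum_t\Pi_t=\infty$ and proves~\eqref{e:halve}.

Shifts of edge trajectories are edge trajectories, and costates grow by a bounded factor per step. Iterating~\eqref{e:halve} therefore gives $|q_t|\leq c\,2^{-t/L}|q_0|$. Every $g\in\mathcal{O}_\delta$ thus has a $\theta$-repelling edge with $\theta=2^{-1/L}$.\hfill$\blacksquare$

\end{document}
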